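# Scheduling Polyhedra of Superexponential Extension Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The scheduling polyhedron of a machine sequencing problem with $n$ operations is the closed convex hull of its feasible vectors of starting times. Balas's disjunctive construction, which uses one polyhedron for each way of sequencing the machines, represents it as the projection of a linear system of size $n^{O(n)}$. We prove that in the worst case every exact representation, linear or semidefinite, has size $n^{\Omega(n)}$.

The bound is unconditional and holds in two models, both with integer data of polynomial bit length. The first is a single machine with release dates and sequence-dependent times satisfying the triangle inequality; here the instances are explicit. The second is the job shop without set-ups, with at most six operations per job and an unrestricted number of machines. For a single machine with $p$ operations and data of $b\ge p$ bits, we show that the worst-case size is $2^{\Theta(\min\{b,\;p\log p\})}$.

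## 1. Introduction

A set of jobs is to be processed on a set of machines. Each job is a chain of operations on prescribed machines, and no job visits a machine twice. Following Balas [1], let $N=\{1,\dots,n\}$ be the set of operations, where $n$ is a dummy operation that follows every job. Let $A$ be the set of precedence pairs and $E$ the set of pairs that share a machine. A *schedule* is a vector $t\in\mathbb R^n_+$ of starting times such that

$$t_j-t_i\ge d_{ij}\quad ((i,j)\in A),\qquad t_j-t_i\ge d_{ij}\ \vee\ t_i-t_j\ge d_{ji}\quad (\{i,j\}\in E).$$

The $d_{ij}$ are positive integers that satisfy the triangle inequality on each machine. We say that there are *no set-ups* if $d_{ij}$ is a processing time $d_i$ independent of $j$. The set of schedules is denoted by $T$, and $P=\operatorname{clconv}T$ is the *scheduling polyhedron*.

The operations of one machine form a *clique* $K$. Given $p=|K|$ and integer release dates $L_i\ge0$, put

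$$T(K)=\{t\in\mathbb R^p \mid t_i\ge L_i;\ \ t_j-t_i\ge d_{ij}\ \vee\ t_i-t_j\ge d_{ji}\ \ (i\ne j)\}.$$

The *clique polyhedron* is $P(K)=\operatorname{clconv}T(K)$.

Balas introduced these polyhedra in order to treat sequencing without integer variables. He listed the facets of $P(K)$ with at most three nonzero coefficients, under a nondegeneracy assumption, and characterized all facets through a polar system with $p!$ rows. Complete descriptions were later found for one machine without release dates or set-ups (Queyranne [16]), also under series-parallel precedence constraints (Queyranne and Wang [17]). In general one has the disjunctive formulation [2], which enumerates the sequences and has size $n^{O(n)}$. For the traveling salesman problem, enumeration can be replaced by a recursion over subsets [11], which gives a formulation of size $2^{O(n)}$. We ask whether any such saving is possible for $P$ or $P(K)$, and show that it is not.

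Exponential lower bounds on formulations with auxiliary variables are known for the cut and matching polytopes [7, 19], and nearly exponential ones for stable set polytopes [9]. Tiwary, Verdugo and Wiese [22] obtained $2^{\Omega(n/\log n)}$ and $2^{\Omega(n)}$ for assignment and configuration models of parallel machine scheduling. Superpolynomial bounds for semidefinite formulations were proved in [14], and exponential ones have been given recently [12, 15, 23]. These results come from 0-1 polytopes, which in dimension $n$ always have formulations of size $2^n$. Counting and genericity arguments give larger bounds for some low-dimensional polytopes [3, 8, 13]. They do not help here, because a scheduling instance has only $O(n^2)$ parameters. We know of no published bound that is superexponential in the dimension for the polyhedron of a classical combinatorial optimization problem.

Section 2 defines the size of a formulation and collects upper bounds. Section 3 gives a lower bound for certain polytopes of *fixed* dimension, whose vertices list the monomials of a tuple of integers. Section 4 describes such tuples, with integers of order $n\log n$ bits, by equations in only $O(n)$ small variables. Section 5 turns these equations into a face of a clique polyhedron. This gives the bound $p^{\Omega(p)}$ for one machine with release dates and set-ups, and the tight dependence on the bit length $b\ge p$. Section 6 gives the bound $n^{\Omega(n)}$ for the job shop without set-ups, and shows that $o(n\log n)$ binary variables do not remove either obstruction.

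All these results concern exact formulations and use large integers. The constants in the exponents are very small, and we have not tried to improve them.

## 2. Formulations of the Scheduling Polyhedron

Let $\mathbb S^r_+$ be the cone of real positive semidefinite matrices of order $r$. A *semidefinite formulation of size $r$* of a convex set $Q$ represents $Q$ as an affine image of the intersection of $\mathbb S^r_+$ with an affine subspace. The least such $r$ is denoted by $\operatorname{sxc}(Q)$. With $\mathbb R^r_+$ in place of $\mathbb S^r_+$ we obtain the *extension complexity* $\operatorname{xc}(Q)$. For a pointed polyhedron, this is the least number of inequalities in a linear system that projects onto it.

We have $\operatorname{sxc}\le\operatorname{xc}$. Neither quantity increases under affine maps or intersections with hyperplanes.

A *selection* $S$ chooses one side of every disjunction, and so defines a polyhedron $T_S\subseteq T$. The next two statements apply equally to $T(K)$ and $P(K)$.

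**Lemma 2.1.** *Let $\varphi$ be a linear function with $\varphi(t)\ge\max_i t_i$ on $T$. Then the face of $P$ on which $\varphi$ is minimized is the convex hull of the schedules that minimize $\varphi$.*

*Proof.* The nonempty sets $T_S$ are pointed polyhedra. Thus $P$ is the convex hull of their vertices plus the cone generated by their extreme directions. The hypothesis makes $\varphi$ positive on each of these directions. ∥

**Proposition 2.2** (Balas [2]). $\operatorname{xc}(P)=O(n^2\,n!)$.

*Proof.* At most $n!$ of the sets $T_S$ are nonempty, and each is given by $O(n^2)$ inequalities. By [2], the closed convex hull of nonempty polyhedra with $m_1,m_2,\dots$ inequalities is a projection of a system with $\sum_i(m_i+1)$ inequalities. ∥

For a clique, the recursion of Held and Karp [11] sometimes does better.

**Proposition 2.3.** *If all $L_i$ and $d_{ij}$ are less than $2^b$, then $\operatorname{xc}(P(K))\le 2^{b+O(p)}$. For data of any size, $\operatorname{xc}(P(K))\le2^{O(p)}$ if there are no set-ups, or if $L_i+d_{ij}\ge L_j$ for all $i\ne j$.*

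*Proof.* The earliest schedule for a sequence $j(1),\dots,j(p)$ is given by

$$t_{j(1)}=L_{j(1)},\qquad t_{j(i)}=\max\{L_{j(i)},\ t_{j(i-1)}+d_{j(i-1)j(i)}\}.$$

By [1, Section 3], $P(K)$ is the convex hull of these schedules plus $\mathbb R^p_+$. Let $\mathcal T$ be the set of numbers that occur as their components.

Form an acyclic network whose nodes are a source and the triples $(I,i,\theta)$ reachable from it by the following arcs. The source is joined to each $(\{j\},j,L_j)$. For $j\notin I$, the node $(I,i,\theta)$ is joined to $(I\cup\{j\},j,\max\{L_j,\theta+d_{ij}\})$. Label each arc entering $(I,j,\theta)$ with $\theta$ times the $j$th unit vector.

The label sums of the maximal paths from the source are the earliest schedules. Hence $P(K)$ is a linear image of a unit flow polytope, plus $\mathbb R^p_+$, and $\operatorname{xc}(P(K))\le p^22^p|\mathcal T|+p$. We always have $|\mathcal T|\le p2^b$. Without set-ups, each member of $\mathcal T$ has the form $L_i+\sum_{j\in I}d_j$, so $|\mathcal T|\le p2^p$.

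If $L_i+d_{ij}\ge L_j$ throughout, the second term always attains the maximum in the recursion, and $\theta$ can be dropped from the nodes. Label the arc that starts with $j$ by $L_j\mathbf 1$. Label the arc that appends $j$ to $(I,i)$ by $d_{ij}$ times the incidence vector of $K\setminus I$. ∥

The last condition holds for equal release dates and for the regular cliques of [1]. A superexponential bound for $P(K)$ must therefore use release dates, set-ups and long numbers together.

## 3. Moment Polytopes

Let $\mathcal I=\{\alpha\in\mathbb Z_+^{67}\mid 1\le|\alpha|\le6\}$, where $|\alpha|=\sum_i\alpha_i$. For $x\in\mathbb R^{67}$, let $\nu(x)=(x^\alpha)_{\alpha\in\mathcal I}$ be the vector of its monomials. For an integer $q\ge2$, put

$$X_q=\{0,\dots,q-1\}^{67},\qquad \Pi(X)=\operatorname{conv}\nu(X)\quad(X\subseteq X_q).$$

The *density* of $X$ is $|X|/q^{67}$. In Section 6 we will control only a subset of small density, so we state the bound for arbitrary subsets.

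**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. If $X\subseteq X_q$ has density $\sigma>0$, and $Q$ is a convex set with $\nu(X)\subseteq Q\subseteq\Pi(X_q)$, then*

$$\operatorname{sxc}(Q)+1\ \ge\ c_0\,\sigma\,q^{1/806}.$$

*Outline of proof.* A formulation assigns a positive semidefinite matrix to each point of $X$. Averaging these matrices over the fibers of a suitable projection to the plane gives a smooth matrix function. Near a suitable point, a close approximation of this function has an analytic Cholesky factor, with bounds polynomial in its order. If $q$ is too large, the Taylor expansion of the factor approximates Motzkin's polynomial too well by a sum of squares of cubics. The complete proof is in the Appendix. ∥

The use of translated and rescaled nonnegative sextics is due to Scheiderer [20], who showed that continuous moment bodies can fail to have any semidefinite formulation. Fawzi [6] gave an analytic version of that argument. Their proofs obtain regularity from semialgebraicity, which says nothing about a finite set. We obtain it by averaging, as in Falconer's work on integrals over planes [5].

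## 4. Describing Moments by Separable Equations

Let $h\ge13$ be a prime, and put

$$Z_h=\{0,\dots,h-1\},\qquad k=(h-1)/2,\qquad q=k^{k^2}.$$

A *separable equation* in variables $\xi_e\in Z_h$ has the form $\sum_e c_e(\xi_e)=0$. Its *terms* $c_e:Z_h\to\mathbb Z$ are arbitrary functions.

Separable equations can be *merged*. If their left-hand sides $E_1,E_2,\dots$ are always less than an integer $M$ in absolute value, then $\sum_iM^iE_i=0$ holds exactly when every $E_i$ vanishes. Indeed, the first nonzero $E_i$ would have to be divisible by $M$.

**Theorem 4.1.** *One can construct, in time polynomial in $h$, a system $\Sigma$ of separable equations in $m=O(h^2)$ variables, with terms bounded in absolute value by $h^{O(h)}$, together with a set of output variables and a linear map $\Phi$ of the output variables, such that:*

*(i) $\Phi$ maps the solution set of $\Sigma$ onto $\nu(X_q)$.*

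*(ii) Each output variable occurs in exactly one equation, with the term $c(v)=v$.*

*(iii) The variables fall into $O(h)$ classes, each of size $O(h)$. No equation contains two variables of one class. All variables of a class occur in the same number of equations, one or two, and have the same list of terms.*

*(iv) $\Sigma$ is equivalent to one separable equation, with terms bounded in absolute value by $h^{O(h^2)}$, in which each output variable $\xi_e$ has a term $\gamma_e\xi_e$ with $\gamma_e\ne0$.*

*Proof.* We verify products by evaluation, as in Toom–Cook multiplication. For $x\in X_q$, arrange the base $k$ digits of $x_l$ as the coefficients of a polynomial $g_l(y,z)$, of degree less than $k$ in each variable, so that $x_l=g_l(k,k^k)$. For $\alpha\in\mathcal I$, let $g^\alpha=\prod_l g_l^{\alpha_l}$. This polynomial has degree less than $6k$ in each variable. Its coefficients lie in $[0,k^{18})$, because $g_l(1,1)<k^3$. Moreover,

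$$x^\alpha=g^\alpha(k,k^k)\tag{4.1}$$

is a linear function of these coefficients. Fix a prime $\pi$ with $k^{18}<\pi<k^{19}$.

A *word* is a tuple of 21 variables, each restricted to be less than $k$, read as an integer in base $k$. Restricting a variable to a subset of $Z_h$ is a separable equation, whose term is the indicator of the complement. Homogeneous linear equations between words are also separable.

Products of two words can be used as well. For each pair $\xi,\xi'$ of their digits, introduce a variable $\zeta$ and the equation $\zeta=\xi+\xi'$. Then double the equation containing the product and substitute $2\xi\xi'=\zeta^2-\xi^2-\xi'^2$.

In the congruences below, constant coefficients are reduced to $[0,\pi)$. Each congruence is written as an equation by adding $\pi$ times a new quotient word to its right-hand side. The indices $i,j,a,b$ range over $0,\dots,6k-1$.

*Row block $j$* has words $f_\alpha[i,j]$ and $u_\alpha[a,j]$ for all $\alpha,i,a$. It requires $f_\alpha[i,j]<k^{18}$. For $|\alpha|=1$, it further requires $f_\alpha[i,j]<k$, and $f_\alpha[i,j]=0$ if $\max\{i,j\}\ge k$. These conditions only set certain digits to zero. Finally, it requires

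$$\sum_i a^i f_\alpha[i,j]\equiv u_\alpha[a,j]\pmod\pi .$$

*Column block $a$* has words $u'_\alpha[a,j]$ and $v_\alpha[a,b]$ for all $\alpha,j,b$. For each $\alpha$ with $|\alpha|\ge2$, fix a decomposition $\alpha=\alpha'+\alpha''$ in $\mathcal I$. The block requires

$$\sum_j b^j u'_\alpha[a,j]\equiv v_\alpha[a,b],\qquad v_{\alpha'}[a,b]\,v_{\alpha''}[a,b]\equiv v_\alpha[a,b]\pmod \pi ,$$

the second congruence being imposed for $|\alpha|\ge2$.

*Links* equate each digit of $u_\alpha[a,j]$ with the corresponding digit of $u'_\alpha[a,j]$. For each digit $\xi$ of a word $f_\alpha[i,j]$ there is also a new output variable $\xi^*$, with the link $\xi^*-\xi=0$. Let $f_\alpha(y,z)=\sum_{i,j} f_\alpha[i,j]y^iz^j$, and let $\Phi$ compute $(f_\alpha(k,k^k))_\alpha$ from the output variables.

Consider a solution. The polynomials $f_\alpha$ with $|\alpha|=1$ are the $g_l$ of some $x\in X_q$, and $v_\alpha[a,b]\equiv f_\alpha(a,b)$. By induction on $|\alpha|$, the polynomials $f_\alpha$ and $g^\alpha$ agree modulo $\pi$ on the $6k\times6k$ grid. By interpolation their coefficients are congruent. The coefficients lie in $[0,\pi)$, so $f_\alpha=g^\alpha$. By (4.1), $\Phi$ takes the value $\nu(x)$.

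Conversely, given $x$, take $f_\alpha=g^\alpha$ and let $u,u',v$ be least nonnegative residues. All quotients are then nonnegative and less than $6k^{20}\le k^{21}$. This proves (i).

Each block has $O(h)$ variables and $O(h)$ equations, with terms bounded by $h^{O(1)}$. The blocks are of three kinds: row blocks with $j<k$, row blocks with $j\ge k$, and column blocks. Blocks of one kind are identical up to the names of their variables. Merge the equations of each block into one, in the same way for blocks of the same kind. Let $\Sigma$ consist of the merged equations and the links. Then (ii) holds.

Put two block variables in the same class if they have the same position in blocks of the same kind. Put two output variables in the same class if their partners are in the same class. Each variable lies in at most one block and at most one link, and (iii) follows. Merging all $O(h^2)$ original equations at once gives (iv). ∥

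## 5. The Lower Bound for a Clique

We now represent the single equation $\sum_{e=1}^m c_e(\xi_e)=0$ of Theorem 4.1(iv) by a face of $P(K)$. The first step is to read the values of the variables from a permutation. Matchings of a prescribed large weight serve a similar purpose in Socała's conditional lower bound for channel assignment [21].

**Lemma 5.1.** *There are an explicit set $U$ of $g=O(h^2)$ tokens, with $g\ge m$, and maps $\operatorname{val}_e:U\to Z_h$ for $e=1,\dots,m$, with the following property. For every $\xi\in Z_h^m$, some ordering $u_1,\dots,u_g$ of $U$ satisfies $\operatorname{val}_e(u_e)=\xi_e$ for all $e\le m$.*

*Proof.* Let $\lambda=\lceil m/h^2\rceil$. Let $U$ contain $2\lambda$ copies of each point $(a,b)\in Z_h^2$, and put $\operatorname{val}_e(a,b)=(a+eb)\bmod h$. The points with $\operatorname{val}_e=\xi_e$ form a line in the affine plane of order $h$. Its direction is determined by $e\bmod h$.

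A set of indices with exactly $j\le h$ distinct residues has at most $j\lambda h$ members. Its lines include $j$ with distinct directions, and these cover at least $jh-\binom j2\ge jh/2$ points. They therefore carry at least $j\lambda h$ tokens. Hall's theorem gives distinct $u_1,\dots,u_m$, and the other tokens follow in any order. ∥

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $p$, one can construct in polynomial time a clique $K$ with $p$ nodes and*

$$\operatorname{sxc}(P(K))\ge p^{\,cp}.$$

*Its data $L_i,d_{ij}$ are integers of $O(p\log p)$ bits, and the $d_{ij}$ satisfy the triangle inequality.*

*Proof.* For $u\in U$, put $\ell(e,u)=c_e(\operatorname{val}_e(u))$ if $e\le m$, and $\ell(e,u)=0$ if $m<e\le g$. Let

$$w_e=2(g-e)+1,\qquad \Delta=(2g+1)\max_{e,u}|\ell(e,u)|,\qquad H=7g^2\Delta .$$

The nodes of $K$ are the tokens and $g+1$ *markers* $\mu_0,\dots,\mu_g$. For $1\le e\le g$ and $u\in U$, define

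$$d_{\mu_{e-1},u}=4H-(w_e+1)\,\ell(e,u),\qquad d_{u,\mu_e}=4H+(w_e+2)\,\ell(e,u).\tag{5.1}$$

All other arcs have length $5H$. Every length lies in $[3H,5H]$, so the triangle inequality holds. The tokens and $\mu_0$ have release date $0$. The other release dates are

$$L_{\mu_e}=(8e-1)H\quad(0<e<g),\qquad L_{\mu_g}=8gH.$$

We determine the schedules that minimize

$$\varphi(t)=\sum_{j\in K}t_j+2t_{\mu_g}.$$

Put $C_0=\sum_{i=0}^{2g}4iH$ and $\varphi_0=C_0+16gH$. Let $t$ be a schedule with $\varphi(t)\le\varphi_0$, and let $t_{(0)}<\dots<t_{(2g)}$ be its starting times.

Every arc has length at least $4H-\Delta$, so $t_{(i)}\ge4iH-2g\Delta$. The release date of $\mu_g$ gives $\sum_j t_j\le C_0$. Together these imply

$$4iH-2g\Delta\ \le\ t_{(i)}\ \le\ 4iH+4g^2\Delta .\tag{5.2}$$

Consecutive starting times thus differ by less than $5H$, so consecutive nodes are joined by arcs from (5.1). Hence markers and tokens alternate, with the markers in the even positions. By (5.2) and its release date, $\mu_e$ is in position at least $2e$. The sequence must therefore be

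$$\mu_0,\ u_1,\ \mu_1,\ \dots,\ u_g,\ \mu_g$$

for some ordering $\mathbf u$ of $U$.

Write $\ell(\mathbf u)=\sum_e\ell(e,u_e)$. Let $t^{\mathbf u}$ be the vector of cumulative arc lengths along this sequence, starting from $0$. Then $t\ge t^{\mathbf u}$. The two arcs at $u_e$ have total length $8H+\ell(e,u_e)$. They contribute to $w_e+1$ and $w_e$ components of $t^{\mathbf u}$, respectively. Since $-(w_e+1)^2+w_e(w_e+2)=-1$, we get

$$t^{\mathbf u}_{\mu_g}=8gH+\ell(\mathbf u),\qquad \sum_jt^{\mathbf u}_j=C_0-\ell(\mathbf u).$$

Using the release date of $\mu_g$ once more,

$$\varphi(t)\ \ge\ C_0-\ell(\mathbf u)+2\bigl(8gH+\max\{\ell(\mathbf u),0\}\bigr)=\varphi_0+|\ell(\mathbf u)|.$$

Thus $\ell(\mathbf u)=0$ and $t=t^{\mathbf u}$.

Conversely, suppose $\ell(\mathbf u)=0$. Then $t^{\mathbf u}$ meets all release dates, satisfies all disjunctions by the triangle inequality, and has value $\varphi_0$. By Lemma 5.1, these orderings yield all solutions of $\Sigma$, and no other vectors, through $\xi_e=\operatorname{val}_e(u_e)$.

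By Lemma 2.1, the convex hull of these $t^{\mathbf u}$ is a face of $P(K)$. At each of them, every output variable is given by the affine expression

$$\xi_e=(t_{\mu_e}-t_{\mu_{e-1}}-8H)/\gamma_e .$$

Composing with $\Phi$ maps the face affinely onto $\Pi(X_q)$. Theorem 3.1 now gives

$$\operatorname{sxc}(P(K))\ge c_0k^{k^2/806}-1=2^{\Omega(h^2\log h)}.\tag{5.3}$$

The clique has $O(h^2)$ nodes and data of $O(h^2\log h)$ bits. Given $p$, choose a prime $h=\Theta(\sqrt p)$ for which it has at most $p$ nodes. Add further nodes with release date $0$ and all incident arcs of length $5H$. Schedules restrict to a subclique and extend from it, so the old polyhedron is a projection of the new one. Hence (5.3) is preserved. ∥

The same construction shows that, for data of at least $p$ bits, the better of the two formulations of Section 2 is optimal up to the constant in the exponent.

**Corollary 5.3.** *Let $p$ be sufficiently large and $b\ge p$. Over all cliques with $p$ nodes and integer data less than $2^b$, the maxima of $\operatorname{xc}(P(K))$ and of $\operatorname{sxc}(P(K))$ are both $2^{\Theta(\min\{b,\;p\log p\})}$.*

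*Proof.* The upper bound follows from Propositions 2.2 and 2.3. For the lower bound, use Bertrand's postulate to choose $h$ so that $h^2\log h$ is within a constant factor of $\varepsilon\min\{b,p\log p\}$, where $\varepsilon>0$ is a small absolute constant. The construction then needs at most $p$ nodes and $b$ bits, and (5.3) applies. ∥

## 6. The Lower Bound for the Job Shop

Without set-ups, the time taken by an operation cannot depend on its neighbors. We use Theorem 4.1(iii) instead: all variables of a class draw their values from a common supply of jobs. This requires fixing in advance how often each value is used, a device that also appears in reductions for subgraph isomorphism [4].

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some job shop with $n$ operations and no set-ups satisfies*

$$\operatorname{sxc}(P)\ge n^{\,cn}.$$

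*Each job has at most six operations, on distinct machines, and the processing times are positive integers of $O(\sqrt n\log n)$ bits.*

*Proof.* The *profile* of a solution of $\Sigma$ records how many variables of each class take each value. A class of size $a$ has at most $2^{a+h}$ such records, so there are $2^{O(h^2)}$ profiles. Hence we can fix a profile whose solutions are mapped by $\Phi$ onto a set $\nu(X)$, where $X\subseteq X_q$ has density at least $2^{-O(h^2)}$. We construct a face of $P$ that maps affinely onto $\Pi(X)$.

(a) *Slots.* Replace each equation of $\Sigma$ by the two inequalities $\sum c_e(\xi_e)\le0$ and $\sum-c_e(\xi_e)\le0$. Number the classes $\tau=1,2,\dots$, and number the variables consecutively, class by class. Each variable of class $\tau$ now occurs in $\kappa_\tau\le4$ inequalities, with terms $c_{\tau,1},\dots,c_{\tau,\kappa_\tau}$. Let

$$\Delta=m\max_{\tau,i,v}|c_{\tau,i}(v)|,$$

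which bounds the absolute value of every partial sum of every inequality.

There is a machine $M_{\tau,i}$ for each $\tau$ and $i\le\kappa_\tau$. For each variable $e$ of class $\tau$, this machine has a *slot* $s=(e,i)$. The slot belongs to the $i$th inequality containing $e$, and has the term $c_s=c_{\tau,i}$ and the nominal time

$$\theta_s=24\Delta\,(e+i+5\tau).$$

Consecutive slots of one machine are $24\Delta$ apart. Every slot of a later class is at least $72\Delta$ after every slot of an earlier class.

Slot $s$ has an *opening* operation $o_s$ and a *closing* operation $z_s$, both of length $1$ and both on its machine. In a schedule, define their offsets by

$$\alpha_s=t_{o_s}+1-\theta_s,\qquad \omega_s=t_{z_s}-\theta_s-20\Delta .$$

(b) *Jobs.* Let $t^*=\max_s\theta_s+48\Delta$. To give a job the *window* $[R,R']$, we prefix an operation of length $R$ and append one of length $t^*-R'$. Each of these two has a private machine, that is, one used by no other operation. When $t_n=t^*$, the rest of the job is confined to $[R,R']$.

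For each inequality, let $s_1,\dots,s_l$ be its slots in increasing order of class. Their classes are distinct. Create the following jobs.

- The operation $o_{s_1}$, with window $[\theta_{s_1}-1,\ \theta_{s_1}]$.
- The operation $z_{s_l}$, with window $[\theta_{s_l}+20\Delta,\ \theta_{s_l}+20\Delta+1]$.
- For each $j<l$, the chain consisting of $z_{s_j}$, an operation of length $\theta_{s_{j+1}}-\theta_{s_j}-20\Delta-2$ on a private machine, and $o_{s_{j+1}}$. Its window is $[\theta_{s_j}+19\Delta,\ \theta_{s_{j+1}}+\Delta]$.

The first of these jobs has total length $t^*$, so every schedule has $t_n\ge t^*$. When $t_n=t^*$, the precedence constraints of these jobs amount exactly to

$$\alpha_{s_1}=\omega_{s_l}=0,\qquad -\Delta\le\omega_{s_j}\le\alpha_{s_{j+1}}\le\Delta\quad(j<l).\tag{6.1}$$

For each class $\tau$ and value $v$, create as many *value jobs* as the profile prescribes. Such a job visits $M_{\tau,1},\dots,M_{\tau,\kappa_\tau}$ in order, and its $i$th operation has length $20\Delta+c_{\tau,i}(v)\ge19\Delta$. If $e^-$ and $e^+$ are the first and last variables of the class, its window is

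$$[\,\theta_{(e^-,1)}-\Delta,\ \ \theta_{(e^+,\kappa_\tau)}+21\Delta\,].$$

(c) *From schedules to solutions.* Let $t$ be a schedule with $t_n=t^*$. By (6.1), all offsets lie in $[-\Delta,\Delta]$. The opening and closing operations of each machine therefore occur in their nominal order.

Because of its window, the $i$th operation of a value job ends no earlier than

$$\theta_{(e^-,1)}-\Delta+19i\Delta\ \ge\ \theta_{(e^-,i)}+3\Delta,$$

and starts no later than

$$\theta_{(e^+,\kappa_\tau)}+21\Delta-19(\kappa_\tau-i+1)\Delta\ \le\ \theta_{(e^+,i)}+17\Delta .$$

So it can neither precede the first opening operation of its machine nor follow the last closing operation. The gap between two successive slots has length at most $6\Delta$, and holds no operation of a value job. The gap between $o_s$ and $z_s$ has length at most $22\Delta$, and holds at most one. There are as many value jobs as slots on the machine, so each slot holds exactly one.

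An operation in slot $s$ starts by $\theta_s+2\Delta$ and ends no earlier than $\theta_s+18\Delta$. Suppose a job occupies the slots $(e,i)$ and $(e',i+1)$. If $e'<e$, then $\theta_{(e',i+1)}\le\theta_{(e,i)}$, which contradicts the order of its operations. Hence $e'\ge e$. On both machines the jobs are matched bijectively with the variables of the class, so $e'=e$ for every job.

Thus each variable $e$ receives one value job. Call its value $\xi_e$. The vector $\xi$ has the chosen profile, and in each slot $s=(e,i)$,

$$\omega_s-\alpha_s\ge c_s(\xi_e).\tag{6.2}$$

Summing (6.2) over the slots of an inequality and using (6.1) shows that $\xi$ satisfies that inequality. Since the inequalities come in opposite pairs, $\xi$ solves $\Sigma$, and equality holds throughout (6.2). By Theorem 4.1(ii), each output variable equals $\omega_s-\alpha_s$ for a fixed slot $s$. It is therefore an affine function of $t$.

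(d) *From solutions to schedules.* Let $\xi$ be a solution with the chosen profile. Assign to each variable $e$ its own value job of value $\xi_e$. Along each inequality, let $\alpha_s$ and $\omega_s$ be the partial sums before and after the term of slot $s$. Then (6.1) holds, and the operations of the value jobs fill their slots exactly.

The operation in slot $(e,i)$ lies in $[\theta_{(e,i)}-\Delta,\ \theta_{(e,i)}+21\Delta]$, and successive nominal times differ by $24\Delta$. Hence all windows, precedence constraints and disjunctions are respected, and we obtain a schedule with $t_n=t^*$.

(e) *Conclusion.* Apply Lemma 2.1 with $\varphi(t)=t_n$. The face $t_n=t^*$ of $P$ maps affinely onto $\Pi(X)$, so by Theorem 3.1,

$$\operatorname{sxc}(P)+1\ge 2^{-O(h^2)}k^{k^2/806}=2^{\Omega(h^2\log h)}.$$

There are $O(h^2)$ operations, of lengths at most $h^{O(h)}$. Choose a suitable prime $h=\Theta(\sqrt n)$, and add unit jobs on private machines to reach exactly $n$ operations. ∥

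The profile was chosen by a pigeonhole argument, so these instances, unlike those of Theorem 5.2, are not explicit. Each of their machines carries $O(\sqrt n)$ operations. By Proposition 2.3, all the clique inequalities of [1] can be imposed on them by a system of size $2^{O(\sqrt n)}$. The size $n^{\Omega(n)}$ thus comes from the interaction between machines.

Finally, a moderate amount of branching does not help.

**Corollary 6.2.** *Let $T$ be the set of schedules of an instance with $n$ nodes from Theorem 5.2 or 6.1. Suppose that $Q_1,\dots,Q_l$ are convex sets with $\operatorname{sxc}(Q_i)\le r$ and*

$$T\subseteq\operatorname{conv}(Q_1\cup\dots\cup Q_l)\subseteq\operatorname{clconv}T .$$

*Then $l(r+1)\ge n^{\Omega(n)}$. In particular, a mixed 0-1 linear or semidefinite program of size $2^{o(n\log n)}$ whose projected feasible set has such a convex hull needs $\Omega(n\log n)$ binary variables.*

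*Proof.* In the clique case, first project out the added nodes and put $X=X_q$. Intersect each $Q_i$ with the supporting hyperplane of the face constructed above, and let $Q_i'\subseteq\Pi(X)$ be its image. Then $\nu(X)\subseteq\operatorname{conv}\bigcup_iQ_i'$.

Each $\nu(x)$ with $x\in X$ is a vertex of $\Pi(X)$, because $\|y-x\|^2$ is an affine function of $\nu(y)$. So it belongs to some $Q_i'$. One of these sets therefore contains at least $|X|/l$ such points, and Theorem 3.1 applies to it. The last assertion follows by fixing the binary variables in all possible ways. ∥

## References

[1] E. Balas, "On the Facial Structure of Scheduling Polyhedra." *Mathematical Programming Study*, 24, 1985, p. 179-218. Also Report MSRR-496, Carnegie-Mellon University.

[2] E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points." *Discrete Applied Mathematics*, 89, 1998, p. 3-44.

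[3] J. Briët, D. Dadush and S. Pokutta, "On the Existence of 0/1 Polytopes with High Semidefinite Extension Complexity." *Mathematical Programming*, 153, 2015, p. 179-199.

[4] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała, "Tight Lower Bounds on Graph Embedding Problems." *Journal of the ACM*, 64, 2017.

[5] K. J. Falconer, "Continuity Properties of k-Plane Integrals and Besicovitch Sets." *Mathematical Proceedings of the Cambridge Philosophical Society*, 87, 1980, p. 221-226.

[6] H. Fawzi, "The Set of Separable States Has No Finite Semidefinite Representation Except in Dimension 3×2." *Communications in Mathematical Physics*, 386, 2021.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, "Exponential Lower Bounds for Polytopes in Combinatorial Optimization." *Journal of the ACM*, 62, 2015.

[8] S. Fiorini, T. Rothvoss and H. R. Tiwary, "Extended Formulations for Polygons." *Discrete and Computational Geometry*, 48, 2012, p. 658-668.

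[9] M. Göös, R. Jain and T. Watson, "Extension Complexity of Independent Set Polytopes." *SIAM Journal on Computing*, 47, 2018, p. 241-269.

[10] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of Convex Sets and Cone Factorizations." *Mathematics of Operations Research*, 38, 2013, p. 248-264.

[11] M. Held and R. M. Karp, "A Dynamic Programming Approach to Sequencing Problems." *Journal of SIAM*, 10, 1962, p. 196-210.

[12] P. K. Kothari and A. D. Lin, "Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs." arXiv:2612.02300, 2026.

[13] M. Kwan, L. Sauermann and Y. Zhao, "Extension Complexity of Low-Dimensional Polytopes." arXiv:2006.08836, 2020.

[14] J. R. Lee, P. Raghavendra and D. Steurer, "Lower Bounds on the Size of Semidefinite Programming Relaxations." *Proceedings of STOC*, 2015.

[15] OpenAI, "Exponential PSD Rank of Positively Shifted Matching Matrices." Preprint, github.com/openai/math, October 2026.

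[16] M. Queyranne, "Structure of a Simple Scheduling Polyhedron." *Mathematical Programming*, 58, 1993, p. 263-285.

[17] M. Queyranne and Y. Wang, "Single-Machine Scheduling Polyhedra with Precedence Constraints." *Mathematics of Operations Research*, 16, 1991, p. 1-20.

[18] B. Reznick, "Some Concrete Aspects of Hilbert's 17th Problem." *Contemporary Mathematics*, 253, 2000, p. 251-272.

[19] T. Rothvoss, "The Matching Polytope Has Exponential Extension Complexity." *Journal of the ACM*, 64, 2017.

[20] C. Scheiderer, "Spectrahedral Shadows." *SIAM Journal on Applied Algebra and Geometry*, 2, 2018, p. 26-44.

[21] A. Socała, "Tight Lower Bound for the Channel Assignment Problem." *ACM Transactions on Algorithms*, 12, 2016.

[22] H. R. Tiwary, V. Verdugo and A. Wiese, "On the Extension Complexity of Scheduling." arXiv:1902.10271, 2019.

[23] "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence." arXiv:2612.35578, 2026.

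## Appendix: Proof of Theorem 3.1

All implied constants below are absolute. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the Euclidean or Frobenius norm.

We use two classical facts (see [18]). First, Motzkin's polynomial

$$F(z)=z_1^4z_2^2+z_1^2z_2^4-3z_1^2z_2^2+1$$

is nonnegative on $\mathbb R^2$ and is not a sum of squares of polynomials. Second, the sums of squares of polynomials of degree at most three form a closed cone. Hence there is an $\varepsilon_0>0$ such that no member of this cone is uniformly within $\varepsilon_0$ of $F$ on $[-1,1]^2$.

We need three auxiliary results. The first is the standard factorization theorem [7, 10], with a rescaling of the kind introduced in [3].

**Lemma A.1.** *Let $Q$ be convex with $r=\operatorname{sxc}(Q)+1<\infty$, and let $Q_0\subseteq Q$ be finite and nonempty. There are matrices $A(y)\in\mathbb S^r_+$ for $y\in Q_0$, of trace at most $1$, with the following property. Every affine function $f$ that is nonnegative on $Q$ has a matrix $B\in\mathbb S^r_+$ such that*

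$$f(y)=\langle A(y),B\rangle\quad(y\in Q_0),\qquad \operatorname{tr}B\le r\max_{Q_0}f .$$

*Proof.* Take a formulation of size $r-1$. After passing to the smallest face of the cone that contains its feasible set, we may assume that it is strictly feasible. By conic duality, the pullback of $f$ to the feasible set has the form $\langle\,\cdot\,,B_0\rangle+\beta$, with $B_0\succeq0$ and $\beta\ge0$. Choose a preimage $M_y$ of each $y$, and put $A(y)=M_y\oplus1$ and $B=B_0\oplus\beta$.

Compress all these matrices to the sum of the ranges of the $A(y)$. Let $\bar A$ maximize the determinant over $\operatorname{conv}\{A(y)\}$. It is positive definite. Replace $A(y)$ by $\bar A^{-1/2}A(y)\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}B\bar A^{1/2}$, so that the maximizer becomes $I$.

Optimality gives $\operatorname{tr}(A(y)-I)\le0$, and so $\operatorname{tr}A(y)\le r$. Since $I$ is a convex combination of the $A(y)$, we have $\operatorname{tr}B\le\max_{Q_0}f$. Divide each $A(y)$ by $r$, multiply $B$ by $r$, and pad with zeros. ∥

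**Lemma A.2.** *Let $g$ be a measurable function from $\mathbb R^2\times\mathbb R^{65}$ to a Euclidean space of any finite dimension. Suppose that $\|g\|\le2$ and that $g$ vanishes outside $[0,1]^{67}$. Then for some $Y\in[-1,1]^{2\times65}$, the function*

$$g_Y(w)=\int_{\mathbb R^{65}}g(w-Yv,\,v)\,dv$$

*agrees almost everywhere with a $C^{31}$ function whose partial derivatives of order at most $31$ have norm $O(1)$.*

*Proof.* The Fourier transforms satisfy $\widehat{g_Y}(\xi)=\hat g(\xi,Y^{\mathsf T}\xi)$. Choose $Y$ uniformly at random. For $\xi\ne0$, the vector $Y^{\mathsf T}\xi$ has density at most $(2\|\xi\|_\infty)^{-65}\le\|\xi\|^{-65}$. To see this, condition on the row of $Y$ that is multiplied by the component of $\xi$ of smaller absolute value. By Plancherel's theorem,

$$\mathbb E\int_{\mathbb R^2}\|\xi\|^{65}\,\|\widehat{g_Y}(\xi)\|^2\,d\xi\ \le\ \int_{\mathbb R^{67}}\|\hat g\|^2\ \le\ 4 .$$

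Fix a $Y$ for which the integral on the left is at most $4$. By the Cauchy–Schwarz inequality,

$$\int_{\|\xi\|>1}\|\xi\|^{31}\|\widehat{g_Y}(\xi)\|\,d\xi\ \le\ 2\Bigl(\int_{\|\xi\|>1}\|\xi\|^{-3}d\xi\Bigr)^{1/2}=O(1).$$

Also $\|\widehat{g_Y}\|\le2$ everywhere. Fourier inversion completes the proof. ∥

**Lemma A.3.** *Let $G$ be a symmetric $r\times r$ matrix of real polynomials in two variables, of degree at most $30$. Suppose that $0\prec G\preceq2I$ on a square $J=w_0+[-\rho,\rho]^2$. Then there are a point $b\in J$, a number $\eta=\Omega(\rho/r^6)$, and a holomorphic $r\times r$ matrix function $V$ on $\{z\in\mathbb C^2\mid\|z\|_\infty<\eta\}$, with entries of modulus at most $5$, such that for real $z$ the matrix $V(z)$ is real and*

$$V(z)^{\mathsf T}V(z)=G(b+z).$$

*Proof.* For $i\le j$, let $D_{ij}$ be the minor of $G$ with rows $1,\dots,i$ and columns $1,\dots,i-1,j$. Put $D_i=D_{ii}$ and $D_0=1$. These minors and their partial derivatives of all orders include $O(r^4)$ nonzero polynomials, each of degree at most $30r$.

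Let $f$ be one of them, and let $\Lambda>0$. On almost every line parallel to the $i$th axis, $f$ is a nonzero polynomial in one variable. Its logarithmic derivative there is $\sum_l1/(s-s_l)$, where the $s_l$ are its complex roots. So $|\partial_if|>\Lambda|f|$ can hold only within distance $30r/\Lambda$ of a root. This excludes a fraction $O(r^2/(\Lambda\rho))$ of $J$.

Take $\Lambda$ to be a sufficiently large constant multiple of $r^6/\rho$. Then some $b\in J$ is excluded for no $f$ and no $i$. By induction, $|\partial^\beta D_{ij}(b)|\le\Lambda^{|\beta|}|D_{ij}(b)|$ for all multi-indices $\beta$. Put $\eta=1/(5\Lambda)$. For complex $z$ with $\|z\|_\infty<\eta$, Taylor's formula gives

$$|D_{ij}(b+z)-D_{ij}(b)|\le(e^{2/5}-1)\,|D_{ij}(b)|\le\tfrac12|D_{ij}(b)|.\tag{A.1}$$

Since $D_i(b)>0$, each $D_i(b+z)$ has positive real part. Using principal square roots, define the upper triangular matrix

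$$V_{ij}(z)=\frac{D_{ij}(b+z)}{\sqrt{D_{i-1}(b+z)}\,\sqrt{D_i(b+z)}}\qquad(i\le j).$$

It is holomorphic, and for real $z$ it is the Cholesky factor of $G(b+z)$. By (A.1),

$$|V_{ij}(z)|\le3|V_{ij}(0)|\le3\sqrt{G_{jj}(b)}<5 .\qquad\|$$

*Proof of the Theorem.* We may assume that $r=\operatorname{sxc}(Q)+1$ is finite. Let $\kappa>0$ be a small absolute constant, to be fixed at the end, and put

$$\rho=\kappa\sigma r^{-26},\qquad \delta=\rho^5 .$$

Implied constants do not depend on $\kappa$. We will show that $q<\rho^{-31}$. This gives $r^{26}>\kappa\sigma q^{1/31}$, which implies the theorem. Suppose, then, that $1/q\le\rho^{31}$.

(i) *Smoothing.* Apply Lemma A.1 with $Q_0=\nu(X)$. For $x\in X$, let $A(y)$ be the matrix of $\nu(x)$ at all points $y$ of the cube $(x+[0,1)^{67})/q$. Let $A(y)=0$ elsewhere, and let $\chi$ be the indicator function of the union of these cubes.

Apply Lemma A.2 to $g=(A,\chi)$. We obtain a matrix $Y$ and smooth versions $\tilde A,\tilde\chi$ of $A_Y,\chi_Y$. By continuity, $0\preceq\tilde A\preceq I$ everywhere. The function $\tilde\chi$ is supported in $[-66,66]^2$ and has integral $\sigma$. Hence some $w_0$ in this square satisfies

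$$a:=\tilde\chi(w_0)=\Omega(\sigma).$$

(ii) *Factorization.* Take the Taylor polynomial of $\tilde A$ of degree $30$ at $w_0$, and add a sufficiently large constant multiple of $\rho^{31}I$. Call the result $G$. On $w_0+[-2\rho,2\rho]^2$ we have, for small $\kappa$,

$$0\prec G\preceq2I,\qquad \|G-\tilde A\|_{\rm op}=O(\rho^{31}),\qquad\tilde\chi=a+O(\rho).\tag{A.2}$$

Lemma A.3 provides $b$, $\eta$ and $V$. For small $\kappa$ we have $\delta\le\min\{\rho,\eta/2\}$.

(iii) *A valid inequality.* For $y=(u,v)\in\mathbb R^2\times\mathbb R^{65}$, put

$$f(y)=\delta^6F\bigl((u+Yv-b)/\delta\bigr).$$

This is a nonnegative polynomial of degree six with coefficients $O(1)$. Thus $f(x/q)$ is an affine function of $\nu(x)$ that is nonnegative on $\Pi(X_q)$, and hence on $Q$. Let $B$ be its matrix from Lemma A.1, so that $\operatorname{tr}B=O(r)$.

Since $f$ has gradient $O(1)$ on the unit cube,

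$$\langle A(y),B\rangle=\chi(y)f(y)+O(1/q)$$

on that cube, and both $A$ and $\chi$ vanish outside it. The function $f$ is constant on each fiber $u+Yv=w$. Integrating over the fiber gives

$$\langle\tilde A(w),B\rangle=\tilde\chi(w)\,\delta^6F\bigl((w-b)/\delta\bigr)+O(1/q)\tag{A.3}$$

for almost every $w$, and by continuity for every $w$.

(iv) *A sum of squares.* Let $W(z)=V(z)B^{1/2}$. For real $z$ we have $\|W(z)\|^2=\langle G(b+z),B\rangle$. By (A.2) and (A.3), for $\zeta\in[-1,1]^2$,

$$\|W(\delta\zeta)\|^2=(a+O(\rho))\,\delta^6F(\zeta)+O(r\rho^{31}).$$

As $\delta^6=\rho^{30}$, this yields

$$\Bigl\|\frac{W(\delta\zeta)}{\sqrt a\,\delta^3}\Bigr\|^2=F(\zeta)+O(r\rho/\sigma)=F(\zeta)+O(\kappa).\tag{A.4}$$

On its complex domain, $W$ has norm $O(r^{3/2})$. Let $W_3$ be its Taylor polynomial of degree three at $0$, which has real coefficients. Cauchy's estimates give

$$\frac{\|W(\delta\zeta)-W_3(\delta\zeta)\|}{\sqrt a\,\delta^3}
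=O\Bigl(\frac{r^{3/2}(\delta/\eta)^4}{\sqrt\sigma\,\delta^3}\Bigr)
=O\Bigl(\frac{r^{26}\rho}{\sqrt\sigma}\Bigr)=O(\kappa).\tag{A.5}$$

By (A.4) and (A.5),

$$\frac{\|W_3(\delta\zeta)\|^2}{a\,\delta^6}=F(\zeta)+O(\kappa)\qquad\text{uniformly on }[-1,1]^2 .$$

The left-hand side is a sum of squares of real polynomials in $\zeta$ of degree at most three. For a sufficiently small absolute constant $\kappa$, this contradicts the choice of $\varepsilon_0$. ∥
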